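# Step-Size Limits of Asynchronous Primal-Dual Gossip on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Goal-PD is a gossip algorithm for non-smooth convex optimization that stores two variables per node. Its convergence is known for one step-size rule, which is proportional to the probability of the rarest edge. We determine how far this step can be increased. For every connected graph and every edge sampling law, we identify an electrical parameter $\Lambda$ whose inverse is, up to absolute constants, the largest step scale that is mean-square stable on all convex quadratic problems. We also prove almost-sure convergence for general convex objectives with steps up to $n/2$ times larger than previously allowed on $n$ nodes. Under the classical degree-weighted sampling law, we show that every step-size rule computed from bounded neighborhoods diverges in mean square on some tree. The inverse-degree rule recommended in practice does so on 14 nodes, and on larger trees it diverges for median estimation.

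## 1 Introduction

Asynchronous primal-dual methods let a network minimize a sum of non-smooth convex functions through pairwise exchanges. Most of them keep variables on every edge. Van Elst, Fercoq, Colin and Clémençon [1] recently removed this cost with Goal-PD, which keeps one primal and one dual vector at each node.

Their guarantees require the step sizes $\sigma_i=p_{\min}/(\rho\pi_i)$. Here $p_{\min}$ is the smallest edge probability, $\pi_i$ is the activation probability of node $i$, and $\rho$ is the dual step. This rule is small on dense graphs, and computing it involves the whole network. On the strength of experiments, [1] recommends the local rule $\sigma_i=1/(\rho d_i)$ instead, where $d_i$ is the degree. Two questions remain: how much larger can the step be, and can it be chosen locally?

We answer both by studying the noise that edge sampling injects into the dual variable. Its size is measured by effective resistances, and its feedback by the squared currents that one edge induces in the others. Our contributions are the following.

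- **Larger steps.** For general convex objectives, $p_{\min}$ can be replaced by the inverse of the largest effective resistance of an edge. On the complete graph this gains a factor $n/2$.
- **The threshold on every network.** With $\sigma_i=s/(\rho\pi_i)$, Goal-PD converges linearly on all convex quadratic problems if $s<1/(9\Lambda)$. It diverges on one of them if $s>14/\Lambda$.
- **No local rule.** Under degree-weighted sampling, no rule depending on a bounded neighborhood is mean-square stable on all trees, however small its steps.
- **Divergence for the median.** With the recommended rule, median estimation can diverge in mean square, and typical runs can amplify the initial disagreement by an arbitrarily large factor.

Section 2 reviews earlier work and defines $\Lambda$. Section 3 gives the convergence and divergence theorems, and Section 4 applies them to local rules. None of our examples contradicts a theorem of [1].

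## 2 Preliminaries

Let $G=([n],E)$ be connected, with $n\ge3$. Edges are drawn independently with probabilities $p_e>0$, and $\pi_i=\sum_{e\ni i}p_e$. For $e=(k,l)$, let $b_e=\mathbf e_k-\mathbf e_l$. The weighted Laplacian is $L=\sum_ep_eb_eb_e^\top$, with pseudoinverse $L^\dagger$. Matrices indexed by nodes act blockwise on vector-valued variables, and $\|y\|_M^2=\langle y,My\rangle$.

### 2.1 Step Sizes in Decentralized Optimization

**Primal-Dual Methods.** Asynchronous ADMM [2] and TriPD-Dist [3] have locally computable steps but store edge variables. The rule of [1] is the boundary case of a sufficient condition for Pure-CD [4]. Towfic and Sayed [5] exhibit topology-dependent stability limits for synchronous primal-dual networks. We know of no earlier necessary condition for Goal-PD.

**Accelerated Gossip.** Effective resistances govern accelerated gossip for averaging and for smooth strongly convex problems; see Even et al. [6]. We borrow the $L^\dagger$ norm from that analysis. Our parameter $\Gamma$ below is the statistical condition number of Jain et al. [7], specialized to edge vectors. Theorem 1 combines these ideas with the proof in [1]. The main new results are Theorems 2–4.

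**Stochastic Stability.** Our proofs adapt three established techniques: mean-square small-gain analysis [8], perturbed Lyapunov functions [9], and products of random matrices [10].

### 2.2 Electrical Parameters

The effective resistance of $e$ is $R_e=b_e^\top L^\dagger b_e$. It satisfies $R_e\le1/p_e$, with equality for a bridge. Put $u_e=(L^\dagger)^{1/2}b_e$ and define
$$
\Lambda:=\lambda_{\max}\Big[\sqrt{p_ep_{e'}}\,\big(b_e^\top L^\dagger b_{e'}\big)^2\Big]_{e,e'\in E},
\qquad
\Gamma:=\lambda_{\max}\Big(\sum_ep_eR_e\,u_eu_e^\top\Big).
$$

**Proposition 1 (Comparison of Parameters).**
$$
\max\Big\{n-1,\ \frac1{\pi_{\min}},\ \max_ep_eR_e^2\Big\}\ \le\ \Lambda\ \le\ \Gamma\ \le\ \max_eR_e\ \le\ \frac1{p_{\min}} .
$$

Appendix A proves this proposition, derives Table 1, and shows that $\Gamma/\Lambda$ can be arbitrarily large.

**Table 1.** Step scales. Sampling is uniform except in the last row.

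| Network | Scale $p_{\min}$ of [1] | $1/\Gamma$ and $1/\Lambda$ | Gain |
|---|---|---|---|
| Complete graph | $2/(n(n-1))$ | $1/(n-1)$ | $n/2$ |
| $d$-regular expander | $2/(nd)$ | $\Theta(1/n)$ | $\Theta(d)$ |
| Graph with a bridge | $1/\lvert E\rvert$ | $1/\lvert E\rvert$ | $1$ |
| Tree, any sampling law | $p_{\min}$ | $p_{\min}$ | $1$ |

## 3 The Step-Size Threshold

### 3.1 Problem Formulation and Framework

Node $i$ holds a closed proper convex function $f_i$ on $\mathbb R^q$. A *KKT pair* $z^\star=(x^\star,\mu^\star)$ has all $x_i^\star$ equal, $\sum_i\mu_i^\star=0$, and $\mu_i^\star\in\partial f_i(x_i^\star)$. We always assume that one exists.

Goal-PD starts from any $x^0$ and from $\mu^0=0$. Given the state $z=(x,\mu)$, write
$$
\tilde x_i=\operatorname{prox}_{\sigma_if_i}(x_i+\sigma_i\mu_i),\qquad r_i=\tilde x_i-x_i,\qquad v_e=\tilde x_k-\tilde x_l\quad\text{for }e=(k,l).
$$
When $e=(k,l)$ is drawn, each endpoint $i$ performs
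$$
x_i\leftarrow\tfrac12(\tilde x_k+\tilde x_l),\qquad
\mu_i\leftarrow\mu_i+\rho\big(\tfrac12(\tilde x_k+\tilde x_l)-\tilde x_i\big).
$$
The update preserves $\sum_i\mu_i=0$. We write $\Delta\Phi$ for the one-step increment of a function of the state, and $\bar\Delta\Phi=\mathbb E_t[\Delta\Phi]$ for its conditional mean.

The steps have **scale $s$** if $\sigma_i=s/(\rho\pi_i)$ for all $i$. Thus [1] treats $s=p_{\min}$. We say that Goal-PD **diverges** if its second moment grows exponentially:
$$
\limsup_{t\to\infty}\big(\mathbb E\|z^t\|^2\big)^{1/t}>1 .
$$
Replacing $(f_i,\mu_i,\sigma_i)$ by $(f_i/\rho,\mu_i/\rho,\rho\sigma_i)$ reduces everything to $\rho=1$, which we assume in the appendices.

### 3.2 Convergence Analysis

We start from an exact counterpart of the one-iteration inequality of [1], with the dual variable measured in the $L^\dagger$ norm.

**Proposition 2 (One-Iteration Identity).** *Let $\rho=1$, let the steps have scale $s$, and set $V(x,\mu)=\|x\|^2/(2s)+\|\mu\|_{L^\dagger}^2$. Put $g_i=\mu_i-r_i/\sigma_i\in\partial f_i(\tilde x_i)$. For every KKT pair,*
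$$
\bar\Delta V(z-z^\star)=-\langle g-\mu^\star,\tilde x-x^\star\rangle-\frac1{2s}\sum_i\pi_i\|r_i\|^2-\frac14\sum_ep_e\Big(\frac1s-R_e\Big)\|v_e\|^2. \tag{1}
$$

**Theorem 1 (Almost-Sure Convergence).** *If the steps have scale $s\le1/\Gamma$, then $\sup_t\mathbb E\|z^t\|^2<\infty$ and $z^t$ converges almost surely to a KKT pair.*

*Proof Sketch.* All three terms in (1) are nonpositive, and the argument of [1] applies. Appendix B proves both statements.

**Remark 1 (Tuning $\rho$ does not compensate for a small scale).** Take the uniformly sampled complete graph and $f_i(x)=x^2/2$. On a Laplacian eigenvector with eigenvalue $\lambda=2/(n-1)$, the mean iteration is a $2\times2$ matrix $I-N$ with $\det N=s\lambda/(2+2\sigma_i)$. For $s=p_{\min}$ and every $\rho$, it therefore has an eigenvalue within $O(n^{-3/2})$ of $1$. For $s=1/(n-1)$ and $\rho=1$, substitute $x=\tilde x-r$ and $\mu=\tilde x+r/\sigma_i$ in (1). This gives $\bar\Delta V\le-cV/n$ for an absolute $c>0$. The relaxation time drops from $\Omega(n^{3/2})$ to $O(n)$.

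For quadratic objectives, convergence persists up to scale of order $1/\Lambda$, where $V$ need no longer decrease.

**Theorem 2 (Linear Convergence for Quadratics).** *Let each $f_i$ be a convex quadratic, not necessarily strongly convex, in any dimension. If the steps have scale $s<1/(9\Lambda)$, there is a random KKT pair $z^\infty$ such that $\mathbb E\|z^t-z^\infty\|^2\to0$ geometrically.*

*Proof Sketch.* We dominate the second-moment dynamics by a dissipative system in feedback with the edge noise. Symmetry of the Hessians makes this system reciprocal, so its energy bound also holds for its transpose. Together, the two bounds control the loop gain in Frobenius norm, where $\Lambda$ replaces $\Gamma$. The full proof is in Appendix C.

### 3.3 Divergence Analysis

Our necessary condition covers arbitrary step sizes. Define
$$
m_i:=\frac1{\rho\pi_i\sigma_i},\qquad
\tau:=\frac{\sum_im_i\,(m_i+1/\pi_i)}{\sum_im_i}.
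$$

**Theorem 3 (Divergence).** *Suppose that $\Lambda>2\tau$, or that $\rho\sigma_i>6$ for some $i$. Then there are convex quadratics $f_i$ in dimension at most $n$, all minimized at $0$, and an initial point from which Goal-PD diverges. If $G$ is a tree, dimension two suffices.*

*Proof Sketch.* We give the nodes nearly parallel hyperplanes, with tilts of size $\theta$ built from an eigenvector for $\Lambda$. The primal and dual variables then oscillate slowly. Averaging removes energy in proportion to $\theta^2\tau/2$, while sampling adds energy in proportion to $\theta^2\Lambda/4$. Appendix D makes this balance rigorous.

**Corollary 1 (Threshold on Every Network).** *For every graph and sampling law, Goal-PD converges linearly on all convex quadratic problems at every scale $s<1/(9\Lambda)$. At every scale $s>14/\Lambda$, it diverges on one of them.*

*Proof.* The first claim is Theorem 2. For the second, either some $\rho\sigma_i>6$, or $1/\pi_i\le6/s$ for all $i$. In the latter case $2\tau\le14/s<\Lambda$. ∎

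Whenever $\Gamma=O(\Lambda)$, as in every row of Table 1, Theorem 1 is therefore optimal up to a constant for general convex objectives.

The constant can be small. Consider a uniformly sampled graph with a bridge, and multiply the steps of [1] by $\lambda$. Theorem 3 gives divergence once $1/\lambda+n^{-1}\sum_i1/d_i<1/2$. On two large cliques joined by an edge, those steps cannot be increased by more than a factor $2+o(1)$.

## 4 Counterexamples for Local Step Sizes

In this section, edges follow the classical degree-weighted law $p_{(k,l)}=(1/d_k+1/d_l)/n$, under which [1] tests its practical rule. The *double star* $T_d$ consists of two adjacent hubs, each with $d-1$ leaves.

### 4.1 Local Rules

A *local rule* sets $\rho\sigma_i>0$ as a function of the rooted ball of some fixed radius around $i$, including the degrees in that ball. It has no access to $n$ or to node identifiers.

**Corollary 2 (No Local Rule).** *For every local rule, there are a tree and a least-squares problem in $\mathbb R^2$ on which Goal-PD diverges. For $\sigma_i=1/(\rho d_i)$, the 14-node tree $T_7$ suffices.*

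*Proof.* Let $c$ be the value that the rule assigns deep inside a path. Fix $d>2(1+1/c)$, and attach a path of length $\ell$ to one leaf of $T_d$. The edge between the hubs gives $\Lambda/n\ge d/2$.

As $\ell\to\infty$, all but boundedly many nodes have $n\pi_i=2$ and $m_i/n=1/(2c)$. At the remaining nodes, these two quantities eventually do not depend on $\ell$. Hence $2\tau/n\to1+1/c<d/2$, and Theorem 3 applies.

For $\sigma_i=1/(\rho d_i)$, we have $m_i+1/\pi_i=(d_i+1)/\pi_i$. On $T_7$ this equals $7n/4$ at the leaves and $28n/25$ at the hubs. Thus $2\tau<7n/2=\Lambda$. ∎

The reason is that one rare edge can determine $\Lambda$, whereas $\tau$ is an average over the whole network. Small steps near that edge cannot compensate for ordinary steps far from it.

### 4.2 Median Estimation

The practical rule also fails on the running example of [1]. The next theorem covers, in particular, pinball losses with each node initialized at its own observation.

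**Theorem 4 (Divergence for Lipschitz Losses).** *Run Goal-PD on $T_d$ with $\sigma_i=1/(\rho d_i)$ and any convex 1-Lipschitz losses on $\mathbb R$, which may depend on $a$. Let $x_i^0=a$ on one star and $x_i^0=0$ on the other. There are absolute constants $d_0$ and $c>0$ with the following properties.*

*(a) If $d\ge d_0$ and $a\ge a_0(d,\rho)$, then Goal-PD diverges.*

*(b) Let $v^{(j)}$ be the difference between the hubs' estimates $\tilde x$ at their $j$-th exchange. Then*
$$
\lim_{J\to\infty}\ \liminf_{d\to\infty}\ \liminf_{a\to\infty}\ \mathbb P\Big(\max_{j\le J}|v^{(j)}|\ge e^{cJ}a\Big)=1 .
$$

*Proof Sketch.* Each star mixes between two exchanges of the hubs. The gap between the stars and their dual imbalance then form an almost undamped oscillator that is kicked at random times. Appendix E controls the remaining variables uniformly in $d$.

## 5 Conclusion

On quadratic problems, the stable step scale of Goal-PD is $\Theta(1/\Lambda)$ for every network and sampling law. The rule of [1] has the right order on trees, but it is conservative by a factor of order $d$ on $d$-regular expanders. Under degree-weighted sampling, some global information is necessary.

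We have not determined whether $\Lambda$ can replace $\Gamma$, up to a constant, for all convex objectives. Our divergence results hold in mean square and, in Theorem 4(b), with high probability over finite horizons. We do not claim almost-sure divergence for these examples. The lower bounds concern Goal-PD itself, and other two-variable updates may avoid them.

**AI use statement.** This paper, including its proofs, was produced by an AI model. It reports no numerical experiments.

## References

[1] A. van Elst, O. Fercoq, I. Colin, S. Clémençon. Fast and efficient asynchronous gossip algorithm for robust and non-smooth convex decentralized learning. arXiv:2601.20571, 2026.

[2] F. Iutzeler, P. Bianchi, P. Ciblat, W. Hachem. Asynchronous distributed optimization using a randomized alternating direction method of multipliers. *CDC*, 2013.

[3] P. Latafat, N. Freris, P. Patrinos. A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization. *IEEE Trans. Automat. Control*, 2019.

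[4] A. Alacaoglu, O. Fercoq, V. Cevher. Random extrapolation for primal-dual coordinate descent. *ICML*, 2020.

[5] Z. Towfic, A. Sayed. Stability and performance limits of adaptive primal-dual networks. arXiv:1408.3693, 2014.

[6] M. Even et al. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. arXiv:2106.07644, 2021.

[7] P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.

[8] B. Bamieh, M. Filo. An input–output approach to structured stochastic uncertainty. *IEEE Trans. Automat. Control*, 2020.

[9] G. Blankenship, G. Papanicolaou. Stability and control of stochastic systems with wide-band noise disturbances I. *SIAM J. Appl. Math.*, 1978.

[10] H. Furstenberg. Noncommuting random products. *Trans. Amer. Math. Soc.*, 1963.

[11] P. Combettes, J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM J. Optim.*, 2015.

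# Supplementary Materials

Appendix A treats the electrical parameters. Appendices B, C, D and E prove Theorems 1, 2, 3 and 4, respectively.

## A Proof of Proposition 1

The matrix $\sum_ep_eu_eu_e^\top$ is the orthogonal projection onto $\mathbf 1^\perp$. Hence $\sum_ep_eR_e=n-1$, and for any vectors $y_e$,
$$
\Big\|\sum_ep_e\,u_e\otimes y_e\Big\|^2\le\sum_ep_e\|y_e\|^2. \tag{2}
$$

The matrix defining $\Lambda$ is the Gram matrix of the matrices $\sqrt{p_e}\,u_eu_e^\top$. Therefore
$$
\Lambda=\max_{Q\ne0}\ \sum_ep_e(u_e^\top Qu_e)^2/\|Q\|_F^2 .
$$
Taking the projection onto $\mathbf 1^\perp$ for $Q$ and using Jensen's inequality gives $\Lambda\ge n-1$. The choices $Q=L^{1/2}\mathbf e_i\mathbf e_i^\top L^{1/2}$ and $Q=u_eu_e^\top$ give the other two lower bounds.

Let $(c_e)\ge0$ be a Perron vector of the Gram matrix. Then $Q=\sum_e\sqrt{p_e}\,c_eu_eu_e^\top$ is nonzero and positive semidefinite, and
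$$
\sum_ep_e(u_e^\top Qu_e)\,u_eu_e^\top=\Lambda Q. \tag{3}
$$
Taking traces gives $\Lambda\operatorname{tr}Q\le\Gamma\operatorname{tr}Q$. The last two inequalities of the proposition follow from $\sum_ep_eu_eu_e^\top\preceq I$ and $R_e\le1/p_e$. ∎

**Table 1.** On a complete graph, $R_e=n-1$ by symmetry. On an expander, $R_e\le2/\lambda_2(L)=O(n)$. A bridge has $p_eR_e^2=1/p_e$. On a tree the Gram matrix is diagonal, so $Q$ in (3) can be chosen of rank one.

**The ratio $\Gamma/\Lambda$.** This ratio is unchanged when all weights are rescaled. Take $K=\ell^2$ paths of $\ell$ unit-weight edges with a common root. Join their tips to a new node $o$ by edges of weight $1/K$.

The light edges have $R_e=\Theta(\ell)$, so testing with $L^{1/2}\mathbf e_o$ gives $\Gamma=\Omega(\ell)$. Oriented away from $o$, they satisfy $\sum b_e=KL\mathbf e_o$. By symmetry, $b_e^\top L^\dagger b_{e'}=(K-R_e)/(K-1)$ for distinct light edges, so their block of the Gram matrix has bounded row sums. The block of unit edges has row sums at most $R_e\le1$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks, so $\Lambda=O(1)$.

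## B Proofs of Proposition 2 and Theorem 1

Subtract $z^\star$ from the variables. Activating $e$ gives
$$
\Delta\|x\|^2=\sum_{i\in e}\big(2\langle r_i,\tilde x_i\rangle-\|r_i\|^2\big)-\tfrac12\|v_e\|^2,
\qquad \Delta\mu=-\tfrac12b_e\otimes v_e .
$$
Since $\sum_i\mu_i=0$,
$$
\bar\Delta\|\mu\|^2_{L^\dagger}=-\langle\mu,\tilde x\rangle+\tfrac14\sum_ep_eR_e\|v_e\|^2 .
$$
Adding $\bar\Delta\|x\|^2/(2s)$ and using $\pi_i/s=1/\sigma_i$ proves (1).

The first term of (1) is nonpositive by monotonicity of the subdifferential. The third is nonpositive for $s\le1/\Gamma$, because $\sum_ep_eR_eb_eb_e^\top\preceq\Gamma L$. Thus $V(z^t-z^\star)$ is a nonnegative supermartingale. The iterates are bounded almost surely and in mean square, and $\sum_t\|r^t\|^2<\infty$ almost surely.

By [1, Lemma 1], pairwise averaging reaches consensus almost surely if its perturbations are bounded by a predictable, almost surely square-summable sequence. Our primal update is pairwise averaging with a perturbation of norm at most $\|r^t\|$. Every cluster point is therefore at consensus. It is a KKT pair, since $\mu_i-r_i/\sigma_i\in\partial f_i(x_i+r_i)$ and subdifferentials have closed graphs.

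Finally, we use [11, Proposition 2.3]. Suppose that the squared distance to each point of a nonempty closed set is a supermartingale, and that almost surely all cluster points lie in that set. Then the sequence converges almost surely to a point of the set. We apply this in the norm $\sqrt V$. ∎

## C Proof of Theorem 2

Subtract a KKT pair, and let $H_i$ be the Hessian of $f_i$. Then $\tilde x=Cz$, where
$$
(Cz)_i=J_i(x_i+\sigma_i\mu_i),\qquad J_i=(I+\sigma_iH_i)^{-1}.
$$
Define the linear maps
$$
Bw=(w,w),\qquad O_iz=(\mathbf e_i\otimes r_i,\,0),\qquad O_e=-\tfrac12Bb_eb_e^\top C .
$$
Activating $e=(k,l)$ adds $(O_k+O_l+O_e)z$ to $z$. Each $O_j$ preserves the subspace $\sum_i\mu_i=0$. Write $\|v\|_p^2=\sum_ep_e\|v_e\|^2$. The main task is to prove
$$
\sum_t\mathbb E\|v^t\|_p^2<\infty. \tag{4}
$$

### C.1 A dominating system

Let $\bar O=\sum_i\pi_iO_i+\sum_ep_eO_e$. For $\Sigma\succeq0$ indexed by nodes and edges, set
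$$
\mathcal L_\Sigma Z=\bar OZ+Z\bar O^\top+\sum_{j,j'}\Sigma_{jj'}O_jZO_{j'}^\top .
$$
The last sum preserves positive semidefiniteness. By the Duhamel series, $e^{t\mathcal L_\Sigma}Z$ is positive semidefinite and nondecreasing in $\Sigma$ whenever $Z\succeq0$.

Let $P=\operatorname{diag}(p_e)$ and $\Pi=\operatorname{diag}(\pi_i)$, and let $A$ be the unsigned edge-node incidence matrix. Put
$$
\Sigma_0=\begin{pmatrix}A^\top PA&A^\top P\\PA&P\end{pmatrix},\qquad
\Sigma_1=\begin{pmatrix}A^\top PA+\Pi&A^\top P\\PA&S\end{pmatrix},
$$
where $S=PA(A^\top PA+\Pi)^{-1}A^\top P$. By the Schur complement, $\Sigma_1\succeq0$. Also,
$$
\Sigma_0\preceq\Sigma_1+\operatorname{diag}(0,P),\qquad S\preceq\tfrac23P,\qquad S\preceq PA\Pi^{-1}A^\top P. \tag{5}
$$
The middle inequality follows from $A^\top PA\preceq2\Pi$.

The second moments $Z_t=\mathbb E[z^t(z^t)^\top]$ satisfy $Z_{t+1}=(I+\mathcal L_{\Sigma_0})Z_t$. Since $e^{t\mathcal L_{\Sigma_0}}Z_0=e^{-t}\sum_jt^jZ_j/j!$, every nonnegative linear functional has the same value on $\sum_jZ_j$ and on $\int_0^\infty e^{t\mathcal L_{\Sigma_0}}Z_0\,dt$.

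### C.2 Dissipation and reciprocity

The quadratic form $\mathcal L_{\Sigma_0}^*V$ is the right side of (1), and $\Sigma_1-\Sigma_0=\operatorname{diag}(\Pi,S-P)$. Passing to $\Sigma_1$ adds three terms.

- The node block adds $\sum_i\pi_i\|r_i\|^2/(2s)$.
- In the primal part of $V$, the edge block adds at most $-\|v\|_p^2/(12s)$, because $S-P\preceq-P/3$.
- In the dual part of $V$, by (5) and (2), the edge block adds at most
$$
\frac14\sum_i\frac1{\pi_i}\Big\|\sum_{e\ni i}p_eu_e\otimes v_e\Big\|^2-\frac14\sum_ep_eR_e\|v_e\|^2
\le\frac{\|v\|_p^2}{2\pi_{\min}}-\frac14\sum_ep_eR_e\|v_e\|^2 .
$$

Using $1/\pi_{\min}\le\Lambda$, we obtain
$$
(\mathcal L_{\Sigma_1}^*V)(z)\le-c_0\|v\|_p^2,\qquad c_0=\frac1{3s}-\frac\Lambda2>0. \tag{6}
$$

Let $\Psi_t$ be the fundamental matrix of the Itô equation $dz=\bar Oz\,dt+\sum_jO_jz\,dW_j$, where the Brownian motion $W$ has covariance $\Sigma_1$. Then $e^{t\mathcal L_{\Sigma_1}}Z=\mathbb E[\Psi_tZ\Psi_t^\top]$. Set
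$$
G_t=L^{1/2}C\Psi_tBL^{1/2},\qquad M=I+L/(2s).
$$
We claim that
$$
\int_0^\infty\mathbb E[G_tG_t^\top]\,dt=\int_0^\infty\mathbb E[G_t^\top G_t]\,dt\preceq M/c_0. \tag{7}
$$
The inequality follows by integrating (6) from the initial state $BL^{1/2}y$, at which $V\le\|y\|_M^2$.

For the equality, first consider $CO_{i_1}\cdots O_{i_h}B$ with node indices only, allowing $h=0$. It vanishes if two indices differ. Otherwise it is block diagonal, and its blocks are polynomials in the symmetric matrices $J_i$. For a general word, $CO_{j_1}\cdots O_{j_h}B$ is a product of such factors, separated by the symmetric matrices $-\frac12b_eb_e^\top$. Therefore
$$
(CO_{j_1}\cdots O_{j_h}B)^\top=CO_{j_h}\cdots O_{j_1}B .
$$
Expand $C\,\mathcal L_{\Sigma_1}^h(BLB^\top)\,C^\top$ and $B^\top(\mathcal L_{\Sigma_1}^*)^h(C^\top LC)\,B$ into pairs of words. Reversing the order of the $h$ factors matches their terms one to one. Summing the exponential series gives $\mathbb E[G_tG_t^\top]=\mathbb E[G_t^\top G_t]$.

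### C.3 Closing the loop

For a family $X=(X_e)$ of symmetric $q\times q$ matrices, define
$$
\|X\|^2=\sum_ep_e\|X_e\|_F^2,\qquad Q_X=\sum_ep_eu_eu_e^\top\otimes X_e .
$$
The definition of $\Lambda$ gives $\|Q_X\|_F^2\le\Lambda\|X\|^2$. Applying (2) with $y_e=b_e\otimes X_e$ gives $\|Q_XL^{1/2}\|_F^2\le2\|X\|^2$. Hence
$$
\operatorname{tr}(Q_XMQ_X)\le(\Lambda+1/s)\|X\|^2. \tag{8}
$$

Call $X_e=b_e^\top CZC^\top b_e$ the *output* of a second moment $Z$. The extra term $\operatorname{diag}(0,P)$ in (5) injects
$$
\sum_ep_eO_eZO_e^\top=\tfrac14BL^{1/2}Q_XL^{1/2}B^\top .
$$
Under $\mathcal L_{\Sigma_1}$, this injection has time-integrated output
$$
(\mathcal FX)_e=\frac14\int_0^\infty\mathbb E\big[u_e^\top G_tQ_XG_t^\top u_e\big]\,dt .
$$
By Cauchy–Schwarz, both bounds in (7), and (8),
$$
\langle X',\mathcal FX\rangle=\frac14\int_0^\infty\mathbb E\langle Q_{X'}G_t,\ G_tQ_X\rangle_F\,dt
\le\frac{\Lambda+1/s}{4c_0}\,\|X'\|\,\|X\| .
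$$
The constant equals $(1+s\Lambda)/(4/3-2s\Lambda)$, which is less than $1$ when $s\Lambda<1/9$.

Let $X^0$ be the integrated output of $e^{t\mathcal L_{\Sigma_1}}Z_0$, which is finite by (6). By the Duhamel series, the integrated output for $\Sigma_1+\operatorname{diag}(0,P)$ is the convergent sum $\sum_j\mathcal F^jX^0$. The first inequality in (5) now proves (4).

Summing (1) then gives $\sum_t\mathbb E\|r^t\|^2<\infty$. Thus $\mathbb E\|z^{t+1}-z^t\|^2\to0$. This sequence is a linear functional of $(I+\mathcal L_{\Sigma_0})^tZ_0$, so it satisfies a linear recurrence and must decay geometrically. Hence $z^t$ converges geometrically in mean square. The limit has $r=0$ and $v=0$, so it is a KKT pair. ∎

## D Proof of Theorem 3

It suffices to find a divergent instance in which each $f_i$ is the indicator of a linear subspace. To see this, replace each indicator by $\delta/2$ times the squared distance to the subspace. As $\delta\to\infty$, the proximal matrices converge to the projections.

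The series $\sum_tu^t\,\mathbb E\|z^t\|^2$ is a ratio of polynomials in $u$ of bounded degree, whose coefficients converge as $\delta\to\infty$. The limiting ratio has a pole in the open unit disc. By Hurwitz's theorem, for large $\delta$ the denominator still has more zeros near that pole than the numerator. So a pole persists, and the quadratic instance diverges too.

**The case $\sigma_i>6$.** Take $f_i=0$ on $\mathbb R$, and constrain every other node to $0$. Each activation of $i$ multiplies $(x_i,\mu_i)$ by
$$
\begin{pmatrix}1/2&\sigma_i/2\\-1/2&1-\sigma_i/2\end{pmatrix}.
$$
Its characteristic polynomial equals $3-\sigma_i/2<0$ at $-1$, so it has an eigenvalue below $-1$. Since $(1,0)$ is not an eigenvector, the iterates from that point grow exponentially.

In the rest of this appendix, assume $\Lambda>2\tau$.

### D.1 The instance

Take $Q$ from (3), and let $\mathcal R\subset\mathbf 1^\perp$ be its range. Let $\phi_i$ be the projection of $(L^\dagger)^{1/2}\mathbf e_i$ onto $\mathcal R$, and put $\phi_e=\phi_k-\phi_l$ for $e=(k,l)$. On $\mathcal R$ we have $Q\succ0$ and
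$$
\sum_ep_e\phi_e\phi_e^\top=I,\qquad\sum_ep_e\|\phi_e\|_Q^2\,\phi_e\phi_e^\top=\Lambda Q. \tag{9}
$$
For small $\theta>0$, let $f_i$ be the indicator of
$$
\{(X,y)\in\mathcal R\times\mathbb R:\ y=\theta\langle\phi_i,X\rangle\}.
$$
The dimension is at most $n$, and it is two on a tree. Constants below do not depend on $\theta$.

Write $x_i=(X_i,y_i)$ and $\mu_i=(M_i,\nu_i)$, and set
$$
F_i=M_i+\theta\nu_i\phi_i,\qquad \xi=\sum_i\nu_i\phi_i,\qquad Y_i=X_i+\theta y_i\phi_i-F_i .
$$
Then $\sum_iF_i=\theta\xi$. The projection $(\tilde X_i,\tilde y_i)$ is characterized by
$$
\tilde y_i=\theta\langle\phi_i,\tilde X_i\rangle,\qquad
\hat X_i:=\tilde X_i+\theta\tilde y_i\phi_i=Y_i+(1+\sigma_i)F_i. \tag{10}
$$

Let $\bar X$ and $\bar F$ be the averages over nodes, and put
$$
h=(X-\bar X,\ F-\bar F,\ y),\qquad w=(\bar X,\xi,h).
$$
By (10), $w$ follows a closed linear recursion whose coefficients are smooth in $\theta$.

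At $\theta=0$, the pair $(X,F)$ follows Goal-PD with zero objectives, $\xi$ is constant, and an activated $y_i$ is reset to $0$. In that case $h$ evolves autonomously, and states with $h=0$ are fixed. For small $\theta$, it follows that $\Delta w=O(\varepsilon)$, where
$$
\varepsilon:=\|h\|+\theta\|w\| .
$$

### D.2 The slow oscillation

Activating $i$ adds $r_i$ to $x_i-\mu_i$. By (10), it therefore adds $\sigma_iF_i$ to $Y_i$, so $\bar\Delta Y_i=F_i/m_i$. With $\bar m=\sum_im_i$, define
$$
\alpha=\frac1{\bar m}\sum_im_iY_i,\qquad
\beta=\frac1{\bar m}\sum_im_i\Big(m_i+\frac1{\pi_i}\Big)Y_i,
$$
$$
\gamma_i=-2\Big[(L^\dagger F)_i-\frac1{\bar m}\sum_jm_j(L^\dagger F)_j\Big].
$$
When $(k,l)$ is drawn,
$$
\Delta\alpha=\frac{F_k/\pi_k+F_l/\pi_l}{\bar m},\qquad\text{and so}\qquad\bar\Delta\alpha=\frac{\theta\xi}{\bar m}. \tag{11}
$$

By (10), the $m$-weighted average of $\hat X$ is $\alpha+\bar\Delta\beta$. Since $\bar\Delta F=-L\hat X/2$, the deviation of $\hat X_i$ from this average is $\bar\Delta\gamma_i$. Hence
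$$
\tilde X_i=\alpha+\bar\Delta(\beta+\gamma_i)+O(\theta^2\|w\|). \tag{12}
$$

For $X\in\mathcal R^n$, put
$$
T_e(X)=\phi_e\big(\langle\phi_k,X_k\rangle-\langle\phi_l,X_l\rangle\big),\qquad T=\sum_ep_eT_e .
$$
Then $\Delta\xi=-\frac\theta2T_e(\tilde X)$. By (9), $T$ maps a constant family to its common value. Define
$$
\zeta=\xi+\tfrac\theta2\big(\beta+T(\gamma)\big).
$$
We have $\beta=\tau\alpha+O(\varepsilon)$, $\gamma=O(\varepsilon)$ and $\tilde X_i=\alpha+O(\varepsilon)$. Together with (12), these give
$$
\zeta=\xi+\tfrac{\theta\tau}2\alpha+O(\theta\varepsilon),\qquad
\bar\Delta\zeta=-\tfrac\theta2\alpha+O(\theta^3\|w\|),\qquad
\Delta\zeta=-\tfrac\theta2\phi_e\langle\phi_e,\alpha\rangle+O(\theta\varepsilon).
$$

Let $W=\frac{\bar m}2\|\alpha\|_Q^2+\|\zeta\|_Q^2$. In $\bar\Delta W$, the terms linear in the increments sum to $\theta\langle\alpha,Q(\xi-\zeta)\rangle+O(\theta^3\|w\|^2)$. Using (9) for $\mathbb E_t\|\Delta\zeta\|_Q^2$, we find
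$$
\bar\Delta W=\frac{\theta^2}4(\Lambda-2\tau)\|\alpha\|_Q^2+\frac{\bar m}2\,\mathbb E_t\|\Delta\alpha\|_Q^2+O(\theta^2\varepsilon\|w\|). \tag{13}
$$

### D.3 The remaining variables

Write $F'=F-\bar F$ and $\psi(h)=\sum_{e=(k,l)}p_e\|F'_k/\pi_k+F'_l/\pi_l\|^2$. We claim that there are a quadratic form $U(h)$ and a constant $c>0$ such that, at $\theta=0$,
$$
\bar\Delta U+\psi\ge c\|h\|^2. \tag{14}
$$

Suppose that $\psi$ vanishes along every edge sequence from some state. By connectedness, a solution of the equations $F_k/\pi_k+F_l/\pi_l=0$ vanishes everywhere if it vanishes at one node. Each increment of $F$ solves these equations and is supported on two nodes. Since $n\ge3$, it is zero, so $\tilde X$ is always at consensus. Activating $(k,l)$ then changes $\tilde X_k$ by $\sigma_kF_k$ and leaves a third node unchanged. Thus $F=0$ and $X$ is at consensus.

Let $\psi_t(h)=\mathbb E[\psi(h^t)\mid h^0=h]$. By finite dimensionality, $\sum_{t<K}\psi_t$ is positive definite in $(X-\bar X,F')$ for some $K$. The form
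$$
U=\frac1K\sum_{t<K}\sum_{j<t}\psi_j-\|y\|^2
$$
satisfies $\bar\Delta U+\psi=K^{-1}\sum_{t<K}\psi_t+\sum_i\pi_iy_i^2$. This proves (14).

For $\theta>0$, inequality (14) holds up to an error $O(\theta\varepsilon\|w\|)$. By (11) and Jensen's inequality, both $\theta^2\|\xi\|^2$ and $\psi(h)$ are $O(\mathbb E_t\|\Delta\alpha\|_Q^2)$. Adding $\theta$ times (14) to (13) gives, for small $\theta$,
$$
\bar\Delta(W+\theta U)\ge c_1\theta^2\big(\|\alpha\|^2+\|\xi\|^2\big)+c_1\theta\|h\|^2-O\big(\theta^2\|h\|\|w\|+\theta^3\|w\|^2\big).
$$
Now $\|\alpha\|^2+\|\xi\|^2+\|h\|^2$ is comparable to $\|w\|^2$, and $\theta^2\|h\|\|w\|\le\theta^{3/2}\|h\|^2+\theta^{5/2}\|w\|^2$. Hence, for small $\theta$,
$$
\bar\Delta(W+\theta U)\ge c_2\theta^2\|w\|^2\ge c_3\theta^2(W+\theta U).
$$

Start from $X_i=\bar X\ne0$, $y=0$ and $\mu=0$. Then $U=0$ and $W>0$. So $\mathbb E[W+\theta U]$ grows exponentially, and therefore so does $\mathbb E\|z^t\|^2$. ∎

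## E Proof of Theorem 4

Let $p_0$ be the probability of a leaf edge. The edge between the hubs, which we call the bridge, has probability $\eta p_0$ with $\eta=2/(d+1)$. Write $\mathcal A=\bar\Delta/p_0$. Constants are absolute unless stated otherwise, and $d$ is large. We first take $f_i=0$, so that $r_i=\mu_i/d_i$.

### E.1 Mixing inside a star

Fix a star with hub $o$ and leaves $j$. Let $\bar x$ be its primal average and $\omega$ the sum of its dual variables. Define
$$
\|y\|_*^2=\sum_jy_j^2+(d-1)y_o^2,\qquad
\mathsf r=\|r\|_*,\qquad
\mathsf v^2=\sum_j(\tilde x_j-\tilde x_o)^2,\qquad
D=\mathsf r^2+\mathsf v^2,
$$
$$
U_1=\tfrac12\sum_i(x_i-\bar x)^2,\qquad U_2=\sum_j(\mu_j-\omega/d)^2 .
$$
Here $i$ ranges over all $d$ nodes of the star. Splitting $\tilde x-\bar x$ into the centered part of $\tilde x$ and the average of $r$ gives $\|\tilde x-\bar x\|_*\le\sqrt2(\mathsf r+\mathsf v)$.

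Let $\mathcal A'$ be the contribution of the leaf edges to $\mathcal A$. Recentering can only decrease $U_1$, so the computation of Appendix B gives
$$
\mathcal A'U_1\le\langle r,\tilde x-\bar x\rangle_*-\tfrac12\mathsf r^2-\tfrac14\mathsf v^2\le5\mathsf r^2-\tfrac18\mathsf v^2,
$$
$$
\mathcal A'U_2=-\sum_i(\mu_i-\omega/d)(\tilde x_i-\bar x)+\tfrac14\mathsf v^2 .
$$
Using the first of the two bounds on $\mathcal A'U_1$,
$$
\mathcal A'(U_1+U_2)\le-\tfrac12\mathsf r^2+\frac\omega d\sum_ir_i-r_o(\tilde x_o-\bar x)
\le-\tfrac14\mathsf r^2+\frac{\omega^2}d+\frac{2D}{d-1}.
$$
Thus $U=\frac{41}{40}U_1+U_2$ satisfies $\mathcal A'U\le-cD+\omega^2/d$. It also satisfies $U\le C(D+\omega^2/d)$.

Let $v$ be the difference of $\tilde x$ across the bridge. Activating the bridge moves $x_o$ by $r_o\mp v/2$ and $\omega$ by $\mp v/2$. The new value of $U$ is therefore at most $2U+C(r_o^2+v^2)$.

From now on, $U$ and $D$ are summed over both stars, and $\omega$ refers to the first star. The second has dual sum $-\omega$. Since $\eta\le2/d$,
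$$
\mathcal AU\le-cD+C(\omega^2+v^2)/d. \tag{15}
$$

### E.2 Proof of (a)

Give weight $1$ to each leaf and $d/(d-1+\eta)$ to each hub. Each star then has total weight $\bar w=d+O(1)$. Let $X$ be the weighted average of $x_i-\mu_i$ on the first star, minus that on the second.

Activating $i$ adds $r_i$ to $x_i-\mu_i$. This fact and Cauchy–Schwarz give
$$
\mathcal AX=\frac{2\omega}{\bar w},\qquad
\frac{\mathbb E_t(\Delta X)^2}{p_0}\le\frac{CD}{d^2},\qquad
(v-X)^2\le\frac{CD}d. \tag{16}
$$
Only the bridge changes $\omega$, and it does so by $-v/2$. Put $W_0=\bar wX^2/4+\omega^2/\eta$. Then
$$
\mathcal AW_0=(X-v)\omega+\tfrac14v^2+O(D/d),
$$
$$
\mathcal A(\bar wX\omega)=2\omega^2-\tfrac{\eta\bar w}2Xv+O\big(|v|\sqrt{D/d}\big).
$$
Since $\eta\bar w/2=1+O(1/d)$, (15) and (16) show that $W=W_0+\bar wX\omega/10-U$ satisfies
$$
\mathcal AW\ge c\,(X^2+\omega^2+D). \tag{17}
$$
Both sides are invariant under a common translation of the $x_i$. Modulo such translations, the right side is positive definite.

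For 1-Lipschitz losses, each step differs from the step for $f_i=0$ by a bounded vector. By (17) and Young's inequality, $\bar\Delta W\ge c'W-C'$, where $c',C'>0$ depend only on $d$ and $\rho$. Initially $W=\bar wa^2/4$. If this exceeds $C'/c'$, then $\mathbb EW$ grows exponentially, which proves (a).

### E.3 Proof of (b)

Fix $d$ and a finite edge sequence. As $a\to\infty$, the iterates divided by $a$ converge, uniformly over the losses, to the iterates for $f_i=0$ and $a=1$. It suffices to treat that case.

Use the time variable $u=\eta p_0t$. As $d\to\infty$, the activations of the bridge converge to a unit-rate Poisson process. The estimates above give
$$
\mathcal A(W_0+U)\le C\eta W_0-cD .
$$
On a bounded interval of $u$, Gronwall's inequality yields $\mathbb EW_0=O(d)$ and $p_0\sum_t\mathbb ED^t=O(d)$. By (16), the martingale part of $X$ has variance $O(1/d)$. Likewise, the sum of $(v-X)^2$ over activations of the bridge has mean $O(1/d)$.

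Up to errors that vanish in probability, $X$ thus moves at speed $\omega$ between these activations. At each activation, $\omega$ jumps by $-X/2$. By induction on $j$, the values of $(X,\omega)$ after the first $J$ activations converge jointly in law to
$$
\binom{X_j}{\omega_j}=M_j\cdots M_1\binom10,\qquad
M_j=\begin{pmatrix}1&0\\-1/2&1\end{pmatrix}\begin{pmatrix}1&t_j\\0&1\end{pmatrix},
$$
where the $t_j$ are independent standard exponential variables. Moreover, $(v^{(j)})_{j\le J}$ converges in law to $(X_j)_{j\le J}$.

We apply Furstenberg's theorem [10]. Consider i.i.d. matrices in $SL_2(\mathbb R)$ with integrable log-norm, whose support generates a noncompact group that preserves no finite union of lines. Then there is $\gamma>0$ such that, for each $y\ne0$,
$$
j^{-1}\log\|M_j\cdots M_1y\|\to\gamma\quad\text{almost surely}.
$$
Our group contains all upper shears, so it is noncompact. The only finite union of lines that these shears preserve is the horizontal axis, which $M_j$ moves. The theorem therefore applies.

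Finally, $\omega_J=-\frac12\sum_{j\le J}X_j$, so $\max_{j\le J}|X_j|\ge\|(X_J,\omega_J)\|/(J+1)$. This exceeds $e^{\gamma J/2}$ with probability tending to one, which proves (b) with $c=\gamma/2$. ∎
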